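# Zeroth-Order Riemannian Descent on Fixed-Rank Manifolds Converges Without a Singular-Value Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order Riemannian gradient descent (ZO-RGD) trains fixed-rank adapters with two forward passes per step. Its known convergence guarantee assumes that the random iterates keep their singular values above a constant and their gradients below one. We remove both assumptions without changing the algorithm. For a smooth objective that is bounded below, a uniformly chosen iterate lies near a point of the same rank with small Riemannian gradient. The squared error has the Euclidean leading order $\sqrt{\Delta Ld\sigma^2/T}$, where $d$ is the manifold dimension, up to a factor polynomial in the rank. The squared Riemannian gradient at the iterate itself decays as $T^{-1/4}$. Both bounds also hold for the scalar-smoothed variant ZO-RGD-S, whose convergence was open. The random directions matter: under the same assumptions, first-order Riemannian SGD can stall for exponentially many steps. Finally, under the original assumptions, we reduce the curvature constant in the leading term by the square root of the ambient dimension divided by the rank.

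**Index Terms.** Zeroth-order optimization, Riemannian optimization, fixed-rank matrix manifold, truncated SVD, low-rank adaptation.

## I. Introduction

Forward-only fine-tuning avoids storing activations [2], and low-rank adaptation keeps the learned update small [3]. Wang et al. [1] combined the two in ZO-RGD. Each step estimates one directional derivative along a random tangent direction of a fixed-rank manifold, moves along that direction, and restores the rank by a truncated singular value decomposition (SVD).

In the notation of Sections II and III, their main result [1, Theorem 1] bounds the average of $\mathbb E\|\operatorname{grad}f(x_t)\|_D^2$ over $T$ steps by
$$
O\Big(\sqrt{\Delta_0L_R\bar D\sigma_D^2/T}+\Delta_0L_R\bar D/T+\rho_3^2\epsilon^4\bar D^4\Big),\qquad L_R=L+\frac{4G_\infty}{\sigma_{\min}}.\tag{1}
$$
Here $\sigma_{\min}$ is an assumed almost-sure lower bound on the nonzero singular values of all iterates after some time $t_0$, and $G_\infty$ bounds the gradient along the trajectory. These hypotheses concern the behavior of the algorithm, and they can fail on simple problems. For $f(X)=\frac12\|X\|^2$ we have $\|\operatorname{grad}f(X)\|\ge\sigma_r(X)$, so no fixed $\sigma_{\min}$ is compatible with convergence. The initialization in [1] also has singular values $10^{-6}$.

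In this paper, we analyze the same algorithms from the first iteration and allow them to approach rank deficiency. The loss is then a poor Lyapunov function, because the truncation error can be as large as the step. We show that truncation increases the nuclear norm by at least the size of that error, and that random tangent directions leave a strict surplus. We then construct an envelope of the loss that uses this surplus to pay for the error.

### A. Related Work

The Euclidean two-point rate $\sqrt{\Delta Ld\sigma^2/T}$ is due to Ghadimi and Lan [4]. Riemannian versions [5], [6] need geometric regularity. Davis and Drusvyatskiy [7] used the Moreau envelope as a Lyapunov function to certify that an iterate is close to a nearly stationary point. We borrow this notion of convergence and the idea of an envelope. Their analysis extends to proximally smooth sets [8], with constants that grow with the inverse reach. The set of bounded-rank matrices has reach zero.

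Recent analyses of stochastic low-rank training assume well-conditioned factors [10] or summable truncation errors [11]. Without trajectory assumptions, [12] obtains first-order complexities $O(\varepsilon^{-8})$ and, with variance reduction, $O(\varepsilon^{-6})$. These concern the factor gradient, which downweights small singular directions. Stochastic proximal gradient descent [9] attains $O(\varepsilon^{-4})$ under nonconvex constraints, using ambient gradients and batches of size $\varepsilon^{-2}$. Deterministic methods for the stronger notion of Bouligand stationarity appear in [13], [14]. None of these results covers ZO-RGD near rank deficiency.

Fixed-rank manifolds have zero mean curvature [15], [16], which suggests that isotropic steps should be insensitive to their curvature. Our proofs do not use this fact. They use standard matrix analysis [17], the sup-convolution of Lasry and Lions [18], and a way of absorbing terms proportional to $f-f_*$ that is familiar from [19].

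### B. Contributions

1) We prove that ZO-RGD and ZO-RGD-S reach near-stationarity at the Euclidean leading rate, and that the Riemannian gradients of the iterates tend to zero on average (Theorem 1). No singular-value bound, gradient bound, or third derivative is needed. For blocks whose sides are at least four times the rank, this answers the question about ZO-RGD-S left open in [1].

2) We show that first-order Riemannian SGD has no such guarantee (Proposition 3). The first two moments of the estimator, which are all that [1] uses, therefore cannot yield Theorem 1.

3) With the hypotheses and the stationarity measure of [1], we replace $L_R$ in the leading term of (1) by $L+rG_\infty/(\sigma_{\min}\sqrt{\bar D})$. We also lower the finite-difference floor by a factor $\bar D$ (Theorem 2).

### C. Organization and Notation

Section II recalls the algorithms, Section III gives the results, and Section IV concludes. The Appendix proves both theorems.

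We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The positive constants $C$ and $c$ may change from line to line. Both $C$ and $1/c$ are bounded by polynomials in the largest block rank $r$ and in $1/(1-\beta)$, where $\beta$ is the smoothing parameter below. They do not depend on the block sizes or the number of blocks.

## II. Setting and Methods

### A. Fixed-Rank Manifold Geometry

Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$. Write $X\in\mathcal M_r$ as $U\Sigma V^\top=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and let $U_\perp,V_\perp$ be orthonormal complements. The tangent vectors at $X$ are the matrices
$$
UZ_0V^\top+U_\perp Z_1V^\top+UZ_2^\top V_\perp^\top,\tag{2}
$$
and the tangent projector is $\mathcal P_XG=G-U_\perp U_\perp^\top GV_\perp V_\perp^\top$. The map $\mathcal H_r$ keeps $r$ leading singular triplets, with ties broken by any measurable rule.

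### B. Problem Formulation

We minimize $f(x)=\mathbb E_\xi F(x;\xi)$ over
$$
x=(X_1,\dots,X_N,b)\in\mathcal X=\prod_{\ell=1}^N\mathcal M_{r_\ell}^{m_\ell\times n_\ell}\times\mathbb R^{d_0},
$$
where $F(\cdot;\xi)$ is defined on the ambient space. We call $b$ block $0$. The Riemannian gradient is $\operatorname{grad}f(x)=\mathcal P_x\nabla f(x)$, with $\mathcal P_x$ acting blockwise. Put
$$
d_\ell=r_\ell(m_\ell+n_\ell-r_\ell),\quad c_\ell=\frac{m_\ell n_\ell}{d_\ell}\ge1,\quad d=\sum_{\ell=0}^Nd_\ell,\quad \bar D=d_0+\sum_{\ell=1}^Nm_\ell n_\ell .
$$
The operator $D$ multiplies block $\ell\ge1$ by $c_\ell$ and fixes block $0$. We write $\|v\|_D^2=\langle v,Dv\rangle$, define $\|v\|_{D^{-1}}$ likewise, and set $c_{\max}=\max_\ell c_\ell$.

### C. ZO Riemannian Optimization Algorithms

At step $t$, draw a minibatch $\xi_t$ and, independently, a direction $\zeta_t$ with independent blocks. Block $0$ is standard Gaussian. Block $\ell\ge1$ is uniform on the sphere of radius $\sqrt{m_\ell n_\ell}$ in the tangent space at $X_{t,\ell}$. For $\beta\in[0,1)$, compute
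$$
\hat s_t=\frac{F(x_t+\epsilon\zeta_t;\xi_t)-F(x_t-\epsilon\zeta_t;\xi_t)}{2\epsilon},\qquad s_{t,\ell}=\omega_\ell\hat s_t+(1-\omega_\ell)s_{t-1,N}.
$$
Here $\omega_0=1$ and $\omega_\ell=1-\beta^\ell$ for $\ell\ge1$, except that all weights equal $1$ at $t=0$. The tangent step $y_t$ has blocks $y_{t,\ell}=-\eta s_{t,\ell}\zeta_{t,\ell}$, and
$$
X_{t+1,\ell}=\mathcal H_{r_\ell}(X_{t,\ell}+y_{t,\ell}),\qquad b_{t+1}=b_t+y_{t,0}.\tag{3}
$$
This is ZO-RGD-S [1, Algorithm 2], and $\beta=0$ gives ZO-RGD [1, Algorithm 1]. When $m_\ell\ge2r_\ell$, the component $Z_1$ of a nonzero step has rank $r_\ell$ almost surely, so the iterates stay in $\mathcal X$. We write $\mathbb E_t$ for expectation given the history before step $t$.

## III. Theoretical Results

### A. Directional Properties of the Retracted Step

For $X\in\mathcal M_r$ and a tangent vector $Y$, define the new point, the truncation error, and the nuclear-norm gain beyond first order:
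$$
X^+=\mathcal H_r(X+Y),\quad E=X^+-X-Y,\quad \Lambda=\|X^+\|_*-\|X\|_*-\langle UV^\top,Y\rangle .
$$
Since $X^+$ is a best rank-$r$ approximation, $\|E\|\le\|Y\|$. Let $h(t)=t^2/(\sigma_r+t)$ for $t\ge0$. This function is increasing and $1$-Lipschitz, and $h(t)/t^2$ is decreasing.

**Proposition 1 (Nuclear-norm gain).** *If $m,n\ge2r$, then*
$$
\max\Big\{\|E\|_*,\ \frac{\|U_\perp^\top Yv_r\|^2}{3(\sigma_r+\|Y\|)}\Big\}\le\Lambda\le\min\Big\{2\sqrt r\|Y\|,\frac{\|Y\|^2}{\sigma_r}\Big\}\le4\sqrt r\,h(\|Y\|).
$$

*Proof.* Let $K=X+Y$ and $A=U^\top KV$, so that $\Lambda=\|X^+\|_*-\operatorname{tr}A$. By (2), we can extend $U$ and $V$ by $r$ orthonormal columns each so that $K$ is represented by a $2r\times2r$ matrix $K_0$ with diagonal blocks $A$ and $0$.

Let $O$ be an orthogonal polar factor of $K_0$. Its diagonal blocks have the same singular values, because $O_{11}^\top O_{11}=I-O_{21}^\top O_{21}$ and $O_{22}O_{22}^\top=I-O_{21}O_{21}^\top$. Deleting off-diagonal blocks does not increase the nuclear norm. Hence, with $t=\sigma_r(K)$,
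$$
\|X^+\|_*-\|E\|_*=\sum_{i\le2r}|\sigma_i(K)-t|=\|K_0-tO\|_*\ge\|A-tO_{11}\|_*+t\|O_{22}\|_*\ge\|A\|_*\ge\operatorname{tr}A.
$$
This gives $\Lambda\ge\|E\|_*$.

Next, $\|X^+\|_*\ge\sum_{i<r}A_{ii}+u^\top Kv_r$ for every unit vector $u\perp u_1,\dots,u_{r-1}$. With $z=\|U_\perp^\top Yv_r\|$, the best $u$ gives $\Lambda\ge\sqrt{A_{rr}^2+z^2}-|A_{rr}|$. The second lower bound follows because $|A_{rr}|\le\sigma_r+\|Y\|$ and $z\le\|Y\|$.

The bound $2\sqrt r\|Y\|$ follows from the triangle inequality for the sum of the $r$ largest singular values. For the other upper bound, put $A_1=YV\Sigma^{-1/2}$ and $A_2=V_\perp V_\perp^\top Y^\top U\Sigma^{-1/2}$. Then
$$
K=(U\Sigma^{1/2}+A_1)(V\Sigma^{1/2}+A_2)^\top-A_1A_2^\top .
$$
Applying $\|PQ^\top\|_*\le(\|P\|^2+\|Q\|^2)/2$ to both products gives $\|K\|_*\le\operatorname{tr}A+\|A_1\|^2+\|A_2\|^2\le\operatorname{tr}A+\|Y\|^2/\sigma_r$. Finally, $\min\{t,t^2/\sigma_r\}\le2h(t)$. ∎

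**Proposition 2 (Strict surplus along random directions).** *Let $m,n\ge4r$, and let $\zeta$ be uniform on the unit sphere of the tangent space at $X$. Let $Y=(s+\delta)\zeta$, where the real random variables $s,\delta$ may depend arbitrarily on $\zeta$, with $\mathbb Es^4\le3(\mathbb Es^2)^2<\infty$ and $\mathbb E|\delta|<\infty$. There is $\theta\in[c,1/4]$, depending only on $r$, such that every fixed $J$ with $\|J\|_2\le1$ satisfies*
$$
\mathbb E\langle J,E\rangle\le(1-2\theta)\,\mathbb E\Lambda+C\,\mathbb E|\delta|.
$$

*Proof.* After transposing, assume $m\ge n$. Write $\zeta=Z/\|Z\|$, where $Z$ has the form (2) with independent standard Gaussian $Z_0,Z_1,Z_2$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors whose kernels are the ranges of $U_\perp^\top J[V,V_\perp Z_2]$ and $V_\perp^\top J^\top[U,U_\perp Z_1]$, respectively.

The projector $\Pi_1$ is independent of $Z_1$ and has rank at least $m-3r$. Given $\Pi_1$, the squared distance from a column of $\Pi_1Z_1$ to the span of the others is $\chi_j^2$, with $j\ge m-4r+1\ge m/(4r)$. The smallest of these distances is at most $\sqrt r\,\sigma_r(\Pi_1Z_1)$. The same statements hold for $\Pi_2Z_2$ with $n$ in place of $m$.

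We have $\Pr(\chi_j^2\le tj)\le(3t)^{j/2}$, $\mathbb E\|Z\|^2\le2mr$ and $\mathbb E\|Z_2\|^2\le nr$. A union bound and Markov's inequality therefore give an event $\mathcal G$ of probability at least $15/16$ on which
$$
\sigma_r(\Pi_1Z_1)\ge c\|Z\|,\qquad \sigma_r(\Pi_2Z_2)\ge c\|Z_2\|.\tag{4}
$$

Work on $\mathcal G$ and write $Y=\lambda Z$. Let $(\sigma,u,v)$ be a discarded singular triplet of $X+Y$ with $\sigma>0$. Removing the $Z_1$ term leaves rank at most $r$, so $\sigma\le|\lambda|\|Z_1\|$. The singular-vector equations give
$$
\sigma U_\perp^\top u=\lambda Z_1V^\top v,\qquad \sigma V_\perp^\top v=\lambda Z_2U^\top u .
$$
Thus $\Pi_1U_\perp^\top Jv=0$ and $\Pi_2V_\perp^\top J^\top u=0$. By (4),
$$
\|u+Jv\|\ge\|\Pi_1U_\perp^\top u\|\ge c\|V^\top v\|,\qquad \|v+J^\top u\|\ge\|\Pi_2V_\perp^\top v\|\ge c\|V_\perp^\top v\|.
$$
Squaring and adding gives $4+4u^\top Jv\ge c^2$. Since $-E$ is the sum of the discarded terms $\sigma uv^\top$, we obtain $\langle J,E\rangle\le(1-c^2/4)\|E\|_*$. Also, (4) gives $\|U_\perp^\top Yv_r\|\ge c\|Y\|$. Off $\mathcal G$ we still have $\langle J,E\rangle\le\|E\|_*$. Proposition 1 now shows that
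$$
\Lambda-\langle J,E\rangle\ge c\,\mathbf 1_{\mathcal G}\,h(|s+\delta|).
$$

Let $\bar s=(\mathbb Es^2)^{1/2}$. The Paley–Zygmund inequality gives $\Pr(|s|\ge\bar s/2)\ge3/16$, so this event meets $\mathcal G$ with probability at least $1/8$. The properties of $h$ yield
$$
\mathbb E[\Lambda-\langle J,E\rangle]\ge c\big(h(\bar s)/32-\mathbb E|\delta|\big),\qquad \mathbb E\Lambda\le4\sqrt r\big(2h(\bar s)+\mathbb E|\delta|\big).
$$
Eliminating $h(\bar s)$ proves the claim. ∎

Without random directions, the iterates can be trapped near rank deficiency.

**Proposition 3 (First-order steps can stall).** *Let $r=1$, $m=n\ge4$ and $F(X;\xi)=\frac12\|X+I\|^2+\langle\xi,X\rangle$, where $\xi=10(Z+Z^\top)/\sqrt{2(n-1)}$ and $Z$ is standard Gaussian. Fix any $\eta\in(0,1/2]$ and run*
$$
X_{t+1}=\mathcal H_1\big(X_t-\eta\operatorname{grad}F(X_t;\xi_t)\big),\qquad X_0=3e_1e_1^\top .
$$
*With probability at least $1-2T\exp(-(n-1)/400)$, all $t\le T$ and all $X'\in\mathcal M_1$ satisfy $\|\operatorname{grad}f(X')\|+\|X'-X_t\|\ge1$.*

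*Proof.* Suppose $X_t=\sigma uu^\top$ with $\sigma\ge5\eta$. Put $z_0=u^\top\xi_tu$ and $z_1=\|(I-uu^\top)\xi_tu\|$. Then $z_0\sim\mathcal N(0,200/(n-1))$ and $z_1^2\sim100\chi_{n-1}^2/(n-1)$. Hence $z_0\le1$ and $z_1\ge5$, except with probability $2\exp(-(n-1)/400)$.

Before truncation, the new matrix is symmetric, with nonzero block
$$
\begin{pmatrix}\sigma-\eta(1+\sigma+z_0)&-\eta z_1\\-\eta z_1&0\end{pmatrix}.
$$
Its trace is positive, so its eigenvalue of largest modulus is positive and at least $\eta z_1\ge5\eta$. By induction, $X_t\succeq0$ for all $t\le T$ with the stated probability. If $u'$ is the left singular vector of $X'$, then
$$
\|\operatorname{grad}f(X')\|\ge\|u'^\top(X'+I)\|\ge1+u'^\top X'u'\ge1-\|X'-X_t\|.\qquad∎
$$

This objective is nonnegative and $1$-smooth, and its Riemannian gradient noise has variance at most $400$. By Theorem 1 below, ZO-RGD reaches any fixed accuracy on it in polynomially many steps.

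### B. Stationarity Analysis of ZO-RGD and ZO-RGD-S

**Assumption 1 (Lower bound).** $f\ge f_*$ on the ambient space, and $f(x_0)-f_*\le\Delta_0$ with $\Delta_0>0$.

**Assumption 2 (Smoothness).** There is $L_D>0$ such that $\|\nabla F(x;\xi)-\nabla F(x';\xi)\|_D\le L_D\|x-x'\|_{D^{-1}}$ for all $x,x',\xi$.

**Assumption 3 (Stochastic oracle).** $\mathbb E_\xi\nabla F(\cdot;\xi)=\nabla f$, and $\mathbb E_\xi\|\operatorname{grad}F(x;\xi)-\operatorname{grad}f(x)\|_D^2\le\sigma_D^2$ on $\mathcal X$.

If the gradients are $L$-Lipschitz, any $L_D\ge c_{\max}L$ is admissible. Let $\rho_3\in[0,\infty]$ bound the third derivatives of $F(\cdot;\xi)$ along unit directions, with $\rho_3=\infty$ if no bound is available. We measure near-stationarity by
$$
\mathcal S(x)^2=\inf_{x'\in\mathcal X}\Big\{\|\operatorname{grad}f(x')\|_D^2+L_D^2\|x'-x\|_{D^{-1}}^2\Big\}.
$$
The comparison point $x'$ has the full prescribed rank in every block. Define
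$$
B_T=\sqrt{\frac{\Delta_0L_Dd\,\sigma_D^2}{T}}+\Delta_0L_D\Big(\frac dT\Big)^{2/3},\qquad B_\epsilon=\min\{L_D^2\epsilon^2d^3,\ \rho_3^2\epsilon^4\bar D^3d\}.
$$

**Theorem 1 (Stationarity without trajectory regularity).** *Suppose that $m_\ell,n_\ell\ge4r_\ell$ for all $\ell$, that Assumptions 1–3 hold, and that $T\ge d$. Run (3) from any $x_0\in\mathcal X$, with any $\beta\in[0,1)$ and*
$$
\eta=\min\Big\{\frac{c}{L_Dd^{2/3}T^{1/3}},\ \sqrt{\frac{\Delta_0}{L_Dd\,\sigma_D^2T}}\Big\},
$$
*where the second term is $+\infty$ if $\sigma_D=0$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal S(x_t)^2\le C(B_T+B_\epsilon).\tag{5}
$$
*If $\epsilon$ is small enough that $B_\epsilon\le B_T$, then also*
$$
\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}f(x_t)\|_D^2\le C\big(B_T+\sqrt{\Delta_0L_DB_T}\big).\tag{6}
$$

*Proof.* See the Appendix. ∎

When all $c_\ell$ are equal, $d_0=0$ and $L_D=c_{\max}L$, the weights cancel. The leading term of (5) then becomes $C\sqrt{\Delta_0Ld\sigma^2/T}$ in the unweighted norm, where $\sigma^2$ is the unweighted variance. The next corollary transfers (5) to the gradient of every well-conditioned iterate, whatever the rest of the trajectory does.

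**Corollary 1 (Regular iterates).** *In Theorem 1, let the gradients be $L$-Lipschitz and take $L_D=c_{\max}(L+2\Gamma)$ for some $\Gamma>0$. Let $\mathcal A_t$ be the event that $\|\nabla_\ell f(x_t)\|\le\Gamma\sigma_{r_\ell}(X_{t,\ell})$ for all $\ell\ge1$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{\mathcal A_t}\|\operatorname{grad}f(x_t)\|_D^2\big]\le C(B_T+B_\epsilon).
$$

*Proof.* For $X,X'\in\mathcal M_r$, the identity $U_\perp'^\top U=U_\perp'^\top(X-X')V\Sigma^{-1}$ gives $\|UU^\top-U'U'^\top\|_2\le\|X-X'\|/\sigma_r(X)$, and similarly for $V$. Hence $\|(\mathcal P_X-\mathcal P_{X'})G\|\le2\|G\|\|X-X'\|/\sigma_r(X)$. On $\mathcal A_t$, every $x'\in\mathcal X$ therefore satisfies
$$
\|\operatorname{grad}f(x_t)\|_D\le\|\operatorname{grad}f(x')\|_D+L_D\|x'-x_t\|_{D^{-1}}.
$$
Thus $\|\operatorname{grad}f(x_t)\|_D^2\le2\mathcal S(x_t)^2$ on $\mathcal A_t$, and (5) applies. ∎

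For $\Gamma=G_\infty/\sigma_{\min}$, this recovers the leading term of (1) up to the factor $C\sqrt{c_{\max}d/\bar D}$.

We can also improve (1) under its own hypotheses. These require $m_\ell,n_\ell\ge2r_\ell$, $\mathbb Ef(x_{t_0})-f_*\le\Delta_0$, and the following almost surely for $t\ge t_0$:

- $\sigma_{r_\ell}(X_{t,\ell})\ge\sigma_{\min}$, $f(x_t)\ge f_*$, and the variance bound of Assumption 3 holds at $x_t$.
- On the query, step and retraction segments, $\nabla F(\cdot;\xi)$ is unbiased and $L$-Lipschitz, and $\|\nabla f\|\le G_\infty$.
- On the query segments, third derivatives are bounded by $\rho_3<\infty$.

**Theorem 2 (Reduced curvature constant).** *Under these hypotheses, put $L'=L+rG_\infty/(\sigma_{\min}\sqrt{\bar D})$. There are absolute constants $c,C$ such that ZO-RGD with $\eta=\min\{c/(L_R\bar D),\sqrt{\Delta_0/(L'\bar D\sigma_D^2T)}\}$ satisfies*
$$
\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\|\operatorname{grad}f(x_t)\|_D^2\le C\bigg[\sqrt{\frac{\Delta_0L'\bar D\sigma_D^2}{T}}+\frac{\Delta_0\bar D}{T}\Big(L_R+\frac{\sigma_D^2}{L'\sigma_{\min}^2}\Big)+\rho_3^2\epsilon^4\bar D^3\bigg].
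$$

*Proof.* See the Appendix. ∎

## IV. Conclusion

ZO-RGD and ZO-RGD-S converge under assumptions on the objective alone, and they reach near-stationarity at the Euclidean leading rate. Their random directions prevent a trap that can hold first-order Riemannian SGD for exponentially long.

*Limitations.* Theorem 1 assumes smoothness and a lower bound on the whole ambient space, and it needs $m_\ell,n_\ell\ge4r_\ell$ where [1] needs $2r_\ell$. Its lower-order term is $T^{-2/3}$, and we have not optimized the powers of $r$. We do not know whether the rate $T^{-1/4}$ in (6) can be improved to $T^{-1/2}$. As in [1], stationarity is Riemannian, so rank-deficient limit points are not certified to be Bouligand stationary.

## Appendix: Convergence Analysis

Lemma 1 collects the moments of the directions. Lemmas 2–4 construct a surrogate $\Psi(X,G)$ for the linear model $\langle X,G\rangle$ that decreases along retracted steps. Lemma 5 relates its decrease to near-stationarity. The proof of Theorem 1 turns $\Psi$ into an envelope of $f$.

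### Technical Lemmas

**Lemma 1 (Random-direction moments).** *Condition on the history and on $\xi_t$, and put $\delta_t=\hat s_t-\langle\nabla F(x_t;\xi_t),\zeta_t\rangle$. For a fixed vector $v$ and scalar $s_0$, we have $\mathbb E[\langle v,\zeta_t\rangle\zeta_t]=D\mathcal P_{x_t}v$, and $s=s_0+\langle v,\zeta_t\rangle$ satisfies $\mathbb Es^4\le3(\mathbb Es^2)^2$. With an absolute constant $C$,*
$$
\mathbb E\|\zeta_t\|^{12}\le C\bar D^6,\qquad \mathbb E\|\zeta_t\|_{D^{-1}}^8\le Cd^4,\qquad (\mathbb E\delta_t^4)^{1/2}\le CB_\epsilon/d .
$$

*Proof.* The blocks are independent and symmetric, and block $\ell\ge1$ has covariance $c_\ell$ times the tangent projector. One-dimensional marginals of spheres and Gaussians have kurtosis at most $3$. The fourth-moment inequality is preserved under sums of independent symmetric variables and under adding a constant.

Each squared norm is a constant plus a $\chi^2_{d_0}$ variable, which gives the norm moments. Taylor's theorem bounds $|\delta_t|$ by $\frac12L_D\epsilon\|\zeta_t\|_{D^{-1}}^2$ and, separately, by $\frac16\rho_3\epsilon^2\|\zeta_t\|^3$. ∎

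In Lemmas 2–5 we fix one block. Write $\check X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $P_a$ and $Q_g$ be the spectral projectors of $\check X$ and $\check G$ for the eigenvalues $a$ and $g$. For a function $k(a,g,\tau)$ with $k(0,g,\tau)=0$, define
$$
\mathsf T_k(X,G,\tau)=\frac12\sum_{a,g}k(a,g,\tau)\operatorname{tr}(P_aQ_g)=\int k\,d\mu .
$$
The measure $\mu$ puts mass $\frac12\operatorname{tr}(P_aQ_g)$ on each pair with $a\ne0$, and its total mass is $\operatorname{rank}X$. The nonzero eigenvalues $\pm\sigma_i$ of $\check X$ have eigenvectors $(u_i,\pm v_i)/\sqrt2$. In particular, $\int ag\,d\mu=\langle X,G\rangle$ and $\int|a|\,d\mu=\|X\|_*$.

**Lemma 2 (Smoothness of trace functions).** *Let $k$ be smooth on $\mathbb R^2\times(0,\infty)$, with $k(0,g,\tau)=0$ and all second partial derivatives bounded by $C$. For $X\in\mathcal M_r$ and tangent $Y$,*
$$
|\mathsf T_k(X+Y,G,\tau)-\mathsf T_k(X,G,\tau)-\partial_X\mathsf T_k[Y]|\le C\|Y\|^2 .
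$$
*Moreover, $\nabla_{(G,\tau)}\mathsf T_k$ is $C$-Lipschitz on $\mathcal M_r\times\mathbb R^{m\times n}\times(0,\infty)$.*

*Proof.* Denote divided differences in the first variable by $k[a,a']$ and $k[a,a',a'']$. The Daleckii–Krein formulas [17, Ch. V] give
$$
\partial_X\mathsf T_k[Y]=\frac12\sum_{a,a'}\operatorname{tr}\big(P_a\check YP_{a'}\,k[a,a'](\check G,\tau)\big),\tag{7}
$$
$$
\partial_X^2\mathsf T_k[Y,Y]=\sum_{a,a',a''}\operatorname{tr}\big(P_a\check YP_{a'}\check YP_{a''}\,k[a,a',a''](\check G,\tau)\big).
$$
These formulas and (8) below hold for polynomials. They extend to $k$ by $C^2$ approximation on compact sets, which also shows that $\mathsf T_k$ is $C^2$.

At a matrix of rank at most $2r$ there are at most $4r+1$ distinct eigenvalues, so $|\partial_X^2\mathsf T_k[Y,Y]|\le C\|Y\|^2$. The segment from $X$ to $X+Y$ consists of such matrices. This proves the first claim.

The function $k[a,a'](g,\tau)$ is $C$-Lipschitz in $(g,\tau)$. A scalar Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant. Also, $\|P_a\check YP_{a'}\|_*\le C\|Y\|$ if $\operatorname{rank}Y\le2r$. Thus (7) is $C\|Y\|$-Lipschitz in $(G,\tau)$ whenever $X$ and $Y$ have rank at most $2r$. Integrating the mixed derivative along the segment between two points of $\mathcal M_r$ shows that $\nabla_{(G,\tau)}\mathsf T_k$ is $C$-Lipschitz in $X$.

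For fixed $X\in\mathcal M_r$, the function $2\mathsf T_k$ is a sum of $2r$ terms $z^\top\varphi(\check G)z$, where $z$ is a unit eigenvector of $\check X$ and $\varphi=k(a,\cdot,\tau)$. In an eigenbasis of $\check G$, the first and second derivatives of such a term in direction $H$ are
$$
\sum_{i,j}z_i\check H_{ij}z_j\,\varphi[g_i,g_j],\qquad 2\sum_{i,j,l}z_i\check H_{ij}\check H_{jl}z_l\,\varphi[g_i,g_j,g_l].\tag{8}
$$
Taking absolute values entrywise bounds them by $\sup|\varphi'|\,\|\check H\|$ and $\sup|\varphi''|\,\|\check H\|^2$. Apply the first bound to $\partial_\tau k$ and the second to $k$. Together with $|\partial_\tau^2\mathsf T_k|\le Cr$, this bounds the Hessian in $(G,\tau)$. ∎

*The surrogate.* Let $\nu(G)^2$ be the sum of the squares of the $r$ smallest of the $\min\{m,n\}$ singular values of $G$. The function $\psi=\frac12(\|\cdot\|^2-\nu^2)$ is convex, being a maximum of squared norms of projections. Put
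$$
q(G)=\sup_H\{\nu(H)^2-2\|H-G\|^2\}=2\|G\|^2-2\inf_H\{\psi(H)+\tfrac12\|H-2G\|^2\}.
$$
The infimum is a Moreau envelope of a convex function, so $\nabla q$ is $C$-Lipschitz. Since $\nu$ is $1$-Lipschitz, $\nu^2\le q\le2\nu^2$.

Take $\theta$ from Proposition 2 and a parameter $\gamma\in(0,1]$. No constant below depends on $\gamma$. Set
$$
\theta_1=\frac{\theta}{8r},\qquad \vartheta=\frac\pi2(1-2\theta),\qquad \tau(G)=\sqrt{\theta_1^2q(G)+\gamma^2\|G\|^2},
$$
$$
\rho=\sqrt{a^2+\tau^2},\qquad k_0=a\rho\arctan(g/\rho),\qquad k=k_0+\vartheta\tau(\rho-\tau).
$$
For $X\in\mathcal M_r$ and $G\ne0$, define, with $\tau=\tau(G)$,
$$
\Psi(X,G)=\mathsf T_k(X,G,\tau)-\vartheta\tau\|X\|_*=\int\big[k_0-\vartheta\tau(|a|+\tau-\rho)\big]d\mu,\tag{9}
$$
and let $\Psi(X,0)=0$. Finally, define
$$
p^2=\int|g|\min\{|a|,|g|\}\,d\mu,\qquad R^2=p^2+\nu(G)^2+\gamma^2\|G\|^2 .
$$
Then $\tau\le R\le2\|G\|$.

**Lemma 3 (Regularity of the surrogate).** *The function $k$ satisfies the hypotheses of Lemma 2. The gradient $\nabla_G\Psi$ is $C$-Lipschitz on $\mathcal M_r\times\mathbb R^{m\times n}$, and*
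$$
|\Psi(X,G)-\langle X,G\rangle|\le CR^2,\qquad \|\nabla_G\Psi(X,G)-X\|\le CR .
$$

*Proof.* The function $k$ is positively homogeneous of degree two and smooth where $\rho>0$. Where $\rho\le|g|/2$,
$$
k_0=\tfrac\pi2\operatorname{sgn}(g)\,a\rho-a\rho\arctan(\rho/g).
$$
The last term is smooth across $\rho=0$, and $a\rho$ and $\tau\rho$ have bounded second derivatives. So the second derivatives of $k$ are bounded on the unit sphere, and hence everywhere.

Direct differentiation gives
$$
|\partial_gk-a|=\frac{|a|g^2}{\rho^2+g^2}\le\min\{|a|,|g|\},\qquad |\partial_ak|\le C(\min\{|a|,|g|\}+\tau),\qquad |\partial_\tau k_0|\le\frac\pi2\tau.\tag{10}
$$
The first bound implies $|k_0-ag|\le|g|\min\{|a|,|g|\}$. Since $0\le|a|+\tau-\rho\le\tau$, the bound on $\Psi-\langle X,G\rangle$ follows from (9).

Treat $\tau$ as a separate variable, so that $\nabla_G\Psi=\partial_G\Psi+\partial_\tau\Psi\,\nabla\tau$. Both partial derivatives are $C$-Lipschitz by Lemma 2, because the nuclear norm is $\sqrt{2r}$-Lipschitz on $\mathcal M_r$. By (9) and (10), $|\partial_\tau\Psi|\le C\tau$. For $\varphi(g)=k(a,g,\tau)-ag$, (10) gives
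$$
|\varphi[g_i,g_j]|\le\min\{|a|,|g_i|\}+\min\{|a|,|g_j|\}.
$$
The first formula in (8) and Cauchy–Schwarz then give $\|\partial_G\Psi-X\|\le Cp$.

The function $\tau^2$ is nonnegative and has a $C$-Lipschitz gradient, so $\|\nabla\tau\|\le C$ away from $0$. For nonzero $G,G'$,
$$
\tau(G)\|\nabla\tau(G)-\nabla\tau(G')\|\le\tfrac12\|\nabla(\tau^2)(G)-\nabla(\tau^2)(G')\|+C|\tau(G)-\tau(G')|\le C\|G-G'\|.
$$
Thus $\partial_\tau\Psi\,\nabla\tau$ is $C$-Lipschitz and has norm at most $C\tau$. This proves the lemma for $G\ne0$. Since $R\le2\|G\|$, the two displayed bounds in the statement show that $\nabla_G\Psi(X,0)=X$ and that the gradient is continuous there. ∎

**Lemma 4 (Descent inequality for the surrogate).** *For $X\in\mathcal M_r$ and any $G$, there are a tangent vector $\Xi$ and a matrix $J$ with $\|J\|_2\le1$ such that every tangent $Y$ satisfies*
$$
\Psi(X^+,G)-\Psi(X,G)\le\langle\Xi,Y\rangle+\frac\pi2\tau\big(\langle J,E\rangle-(1-2\theta)\Lambda\big)+C\|Y\|^2.\tag{11}
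$$
*Moreover,*
$$
\|\Xi\|\le CR,\qquad \langle\Xi,G\rangle\ge c\big(R^2+\gamma\|\mathcal P_XG\|^2\big)-C\gamma^2\|G\|^2.\tag{12}
$$

*Proof.* The case $G=0$ is trivial. Otherwise, fix $G$ and $\tau=\tau(G)$. Define $\Xi$ on the tangent space by $\langle\Xi,Y\rangle=\partial_X\mathsf T_k[Y]-\vartheta\tau\langle UV^\top,Y\rangle$. Obtain $J$ by applying $\frac2\pi\arctan(\cdot/\tau)$ to the singular values of $G$.

*One step.* The dilations of $X^+$ and $E$ have orthogonal ranges, so $\mathsf T_k(X+Y)=\mathsf T_k(X^+)+\mathsf T_k(-E)$. Taylor expansion at $a=0$ gives $|k-a\tau\arctan(g/\tau)|\le Ca^2$. Hence
$$
-\mathsf T_k(-E)\le\tfrac\pi2\tau\langle J,E\rangle+C\|E\|^2.
$$
Lemma 2, the bound $\|E\|\le\|Y\|$ and the definition of $\Lambda$ now give (11).

*Size of $\Xi$.* For tangent $Y$, the term $a=a'=0$ in (7) vanishes. In any other term, suppose by symmetry that $|a|\ge|a'|$. Then (10) gives $\|k[a,a'](\check G,\tau)P_a\|\le C(p+\tau)$. Summing the terms yields $\|\Xi\|\le CR$.

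*Alignment with $G$.* We first show that
$$
\partial_X\mathsf T_{k_0}[\mathcal P_XG]\ge\int|g|\,\rho\arctan(|g|/\rho)\,d\mu.\tag{13}
$$
For $s>0$, put $\chi_s(g)=\operatorname{sgn}(g)\mathbf 1_{|g|>s}$, $\varsigma=\sqrt{s^2+\tau^2}$ and $\phi_s(a)=a-s^2a/(a^2+\varsigma^2)$. Then $k_0=\int_0^\infty\chi_s(g)\phi_s(a)\,ds$, so
$$
\mathsf T_{k_0}=\frac12\int_0^{\|G\|_2}\operatorname{tr}\big(\chi_s(\check G)\phi_s(\check X)\big)ds .
$$
Let $M=\mathrm i\varsigma(\check X+\mathrm i\varsigma I)^{-1}$ and $\lambda=s^2/\varsigma^2\in(0,1)$. The dilation of $\mathcal P_XG$ is $\check G-P_0\check GP_0$, and $MP_0=P_0$. Since $a/(a^2+\varsigma^2)=\operatorname{Re}(a+\mathrm i\varsigma)^{-1}$, the derivative of $\phi_s(\check X)$ in this direction is
$$
W_s=\check G-(1-\lambda)P_0\check GP_0-\lambda\operatorname{Re}(M\check GM).
$$
Let $A=A^\top$ be any complex symmetric matrix. In a real eigenbasis of $\check G$,
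$$
|\operatorname{tr}(\chi_s(\check G)A\check GA)|\le\sum_{i,j}|\chi_s(g_i)||g_j||A_{ij}|^2\le\sum_{i,j}|\chi_s(g_i)||g_i||A_{ij}|^2=\operatorname{tr}(\chi_s(\check G)\check GAA^*).
$$
The middle step pairs $(i,j)$ with $(j,i)$ and uses $(|\chi_s(g_i)|-|\chi_s(g_j)|)(|g_i|-|g_j|)\ge0$. Taking $A=P_0$ and $A=M$ gives
$$
\operatorname{tr}(\chi_s(\check G)W_s)\ge\operatorname{tr}\big(\chi_s(\check G)\check G\,[I-(1-\lambda)P_0-\lambda MM^*]\big).
$$
The bracket equals $\sum_{a\ne0}(\phi_s(a)/a)P_a$. Integration over $s$ proves (13).

Put $\alpha=\int|g|\,d\mu$. The remaining part of $\langle\Xi,G\rangle$ is
$$
-\vartheta\tau\sum_i\Big(1-\frac{\sigma_i}{\sqrt{\sigma_i^2+\tau^2}}\Big)u_i^\top Gv_i\ge-\vartheta\tau\alpha,
$$
because $|u_i^\top Gv_i|=|z^\top\check Gz|\le z^\top|\check G|z$ for $z=(u_i,\pm v_i)/\sqrt2$.

The integrand of (13) increases with $\rho$. Using $\rho\ge|a|$, it is at least $\frac\pi4|g|\min\{|a|,|g|\}$. Using $\rho\ge\tau$, it is at least $\frac\pi2\tau|g|-\tau^2$. We combine these bounds with weights $\theta$ and $1-\theta$ to get
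$$
\langle\Xi,G\rangle\ge\tfrac\pi4\theta p^2+\tfrac\pi2\theta\tau\alpha-r\tau^2.\tag{14}
$$
Now $2\alpha=\operatorname{tr}(U^\top(GG^\top)^{1/2}U)+\operatorname{tr}(V^\top(G^\top G)^{1/2}V)$. Ky Fan's minimum principle on the shorter side gives $2\alpha\ge\nu$. Also, $\|\mathcal P_XG\|^2\le2\int g^2d\mu\le2\|G\|\alpha$. Consequently,
$$
\tau\alpha\ge\tfrac14\big(\theta_1\nu^2+\gamma\|\mathcal P_XG\|^2\big),\qquad r\tau^2\le\tfrac14\theta\theta_1\nu^2+r\gamma^2\|G\|^2 .
$$
Substituting into (14) and using $\pi/8>1/4$ proves (12). ∎

**Lemma 5 (A nearby point of the same rank).** *For $X\in\mathcal M_r$ and any $G$, there is $\hat X\in\mathcal M_r$ with $\|\hat X-X\|+\|\mathcal P_{\hat X}G\|\le C(p+\nu)$.*

*Proof.* If $p=0$, then $\mathcal P_XG=0$ and we take $\hat X=X$. Otherwise, let $\hat u_i$ be the projection of $u_i$ onto the spectral subspace of $(GG^\top)^{1/2}$ for $[0,\sigma_i]$. Define $\hat v_i$ likewise from $(G^\top G)^{1/2}$. Then
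$$
\sum_i\Big(\sigma_i^2\|u_i-\hat u_i\|^2+\|G^\top\hat u_i\|^2+\sigma_i^2\|v_i-\hat v_i\|^2+\|G\hat v_i\|^2\Big)=2\int\min\{a^2,g^2\}\,d\mu\le2p^2 .
$$
Let $j$ be the number of indices with $\sigma_i^2>8p^2$. The matrices $\hat U=[\hat u_1,\dots,\hat u_j]$ and $\hat V=[\hat v_1,\dots,\hat v_j]$ lie within $1/2$ of matrices with orthonormal columns. Their singular values are therefore at least $1/2$.

Take left singular vectors of $G$ for the $r$ singular values that define $\nu$. Their span contains $r-j$ orthonormal vectors orthogonal to $\hat U$. Collect them in $U'$, so that $\|G^\top U'\|\le\nu$, and choose $V'$ in the same way. The matrix
$$
\hat X=\sum_{i\le j}\sigma_i\hat u_i\hat v_i^\top+p\,U'V'^\top
$$
has rank $r$ and satisfies $\|\hat X-X\|\le Cp$. Its column and row spaces are spanned by $[\hat U,U']$ and $[\hat V,V']$. Hence
$$
\|\mathcal P_{\hat X}G\|^2\le4\|G^\top\hat U\|^2+4\|G\hat V\|^2+2\nu^2\le8p^2+2\nu^2.\qquad∎
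$$

### Proof of Theorem 1

*Normalization.* Truncation commutes with scaling, so the change of variables $x\mapsto D^{-1/2}x$ preserves the form of (3). In the new variables, the weighted norms become ordinary norms, $\zeta_t$ has identity covariance on the tangent space, and $\|\zeta_{t,\ell}\|^2=d_\ell$ for $\ell\ge1$.

Multiplying $F$ by $L/L_D$ and $\eta$ by $L_D/L$ leaves the iterates unchanged. We may therefore assume that the gradients are $L$-Lipschitz for a number $L\le1$ of our choice. Until we undo this scaling, no constant depends on $L$. We fix $L=c$ small enough for the finitely many conditions of the form $CL\le1/2$ used below.

*The envelope.* On the product space, put
$$
\Psi(x,G)=\langle b,G_0\rangle+\sum_{\ell\ge1}\Psi_\ell(X_\ell,G_\ell),\qquad R^2=\|G_0\|^2+\sum_{\ell\ge1}R_\ell^2,\qquad \Xi_0=G_0 .
$$
Lemmas 3–5 extend by summation over blocks, with constants independent of $N$. By Lemma 3, the map $w\mapsto\nabla_G\Psi(x,\nabla f(w))$ is a $\frac12$-contraction of the ambient space. Let $w=w(x)$ be its fixed point, which is $C$-Lipschitz in $x$. Define
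$$
G=\nabla f(w),\qquad \Phi(x)=f(w)-\langle G,w\rangle+\Psi(x,G).
$$
Lemma 3 gives $\|w-x\|\le CR$, so
$$
\|G-\nabla f(x)\|\le CLR.\tag{15}
$$
Since $R\le2\|G\|$, it follows that $\|G\|\le2\|\nabla f(x)\|$. Smoothness and Assumption 1 give $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$. Also, $|\Phi(x)-f(x)|\le\frac L2\|w-x\|^2+CR^2\le C\|G\|^2$. Therefore
$$
\tfrac12(f-f_*)\le\Phi-f_*\le\tfrac32(f-f_*),\qquad \|G\|^2\le16L(\Phi(x)-f_*).\tag{16}
$$
Lemma 5, smoothness and (15) yield
$$
\mathcal S(x)\le CR,\qquad \|\operatorname{grad}f(x)\|\le\|\mathcal P_xG\|+CR.\tag{17}
$$

Let $x'\in\mathcal X$ have associated $w',G'$. Since $w'=\nabla_G\Psi(x',G')$ and $G=\nabla f(w)$,
$$
\Psi(x',G')-\langle G',w'\rangle\le\Psi(x',G)-\langle G,w'\rangle+C\|G-G'\|^2,
$$
$$
f(w')-\langle G,w'\rangle\le f(w)-\langle G,w\rangle+\tfrac L2\|w'-w\|^2 .
$$
Adding these inequalities shows that $G$ may be held fixed during a step:
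$$
\Phi(x')-\Phi(x)\le\Psi(x',G)-\Psi(x,G)+C\|x'-x\|^2.\tag{18}
$$

*One step in expectation.* Apply (18) and (11) with $x=x_t$ and $x'=x_{t+1}$, noting that $\|x_{t+1}-x_t\|\le2\|y_t\|$. The quantities $G,\Xi,J_\ell,\tau_\ell$ are determined by the history.

Condition also on $\xi_t$. By Lemma 1, Proposition 2 applies to block $\ell$ with
$$
s=-\eta\sqrt{d_\ell}\big(\omega_\ell\langle\nabla F(x_t;\xi_t),\zeta_t\rangle+(1-\omega_\ell)s_{t-1,N}\big),\qquad \delta=-\eta\sqrt{d_\ell}\,\omega_\ell\delta_t .
$$
The middle terms of (11) thus contribute at most
$$
C\eta\sum_\ell\tau_\ell\sqrt{d_\ell}\;\mathbb E_t|\delta_t|\le C\eta R\sqrt{B_\epsilon}.
$$
The carried scalar $s_{t-1,N}$ multiplies a direction of conditional mean zero. By Lemma 1 and (15),
$$
\mathbb E_t\langle\Xi,y_t\rangle\le-\eta\sum_{\ell\ge0}\omega_\ell\langle\Xi_\ell,G_\ell\rangle+C\eta R\big(LR+\sqrt{B_\epsilon}\big).
$$
We insert (12), use $1-\beta\le\omega_\ell\le1$, and absorb the terms containing $R$ by Young's inequality and the smallness of $L$. With $g_t=\|\operatorname{grad}f(x_t)\|$, (16) and (17) give
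$$
\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-c\eta\big(\mathcal S(x_t)^2+\gamma g_t^2\big)+CL\eta\gamma^2\big(\Phi(x_t)-f_*\big)+C\eta B_\epsilon+C\,\mathbb E_t\|y_t\|^2.\tag{19}
$$

*Summation.* By convexity, $s_{t,\ell}^2\le\hat s_t^2+\beta s_{t-1,N}^2$, where $s_{-1,N}=0$. Hence $\sum_{j<t}s_{j,N}^2\le(1-\beta)^{-1}\sum_{j<t}\hat s_j^2$. Apply Cauchy–Schwarz and Lemma 1 conditionally on the minibatch, and then Assumption 3. This gives
$$
\sum_{j<t}\mathbb E\|y_j\|^2\le C\eta^2\sum_{j<t}\big(d\,\mathbb Eg_j^2+d\sigma_D^2+B_\epsilon\big).\tag{20}
$$
All expectations are finite, by induction on $t$.

Choose $\gamma=\min\{1,(\eta T)^{-1/2}\}$. Since $T\ge d$ and $\eta\le c\,d^{-2/3}T^{-1/3}$, we have $\eta d\le c\gamma$. For a small enough stepsize constant, the gradient terms of (20) are therefore absorbed in (19). Put $A_t=\mathbb E\Phi(x_t)-f_*\ge0$. Since $CL\eta\gamma^2T\le1/2$, summing (19) gives, for every $t\le T$,
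$$
A_t+c\eta\sum_{j<t}\mathbb E\big[\mathcal S(x_j)^2+\gamma g_j^2\big]\le\tfrac32\Delta_0+\tfrac12\max_{j\le T}A_j+C\eta T(\eta d\sigma_D^2+B_\epsilon).
$$
Maximizing over $t$ bounds $\max_jA_j$ by twice the other two terms on the right. We then take $t=T$ and undo both scalings:
$$
\frac1T\sum_{t<T}\mathbb E\big[\mathcal S(x_t)^2+\gamma\|\operatorname{grad}f(x_t)\|_D^2\big]\le C\Big(\frac{\Delta_0}{\eta T}+\eta L_Dd\sigma_D^2+B_\epsilon\Big),\qquad \frac1\gamma\le C\big(1+\sqrt{L_D\eta T}\big).
$$
The stated stepsize satisfies $\eta L_Dd\sigma_D^2\le\Delta_0/(\eta T)$ and $B_T/2\le\Delta_0/(\eta T)\le CB_T$. This proves (5). It also gives $1/\gamma\le C(1+\sqrt{\Delta_0L_D/B_T})$, which proves (6). ∎

### Proof of Theorem 2

We use the original variables, and all constants are absolute. Write $E=x_{t+1}-x_t-y_t$. Smoothness along the step and retraction segments, together with $\|E\|\le\|y_t\|$, gives
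$$
f(x_{t+1})\le f(x_t)+\langle\operatorname{grad}f(x_t),y_t\rangle+\langle\nabla f(x_t),E\rangle+2L\|y_t\|^2 .
$$
By Proposition 1, $\|E_\ell\|\le\eta^2\hat s_t^2m_\ell n_\ell/\sigma_{\min}$. The tangent part of $\nabla f(x_t)$ therefore contributes at most $\|\operatorname{grad}f(x_t)\|\|y_t\|^2/\sigma_{\min}$ to $\langle\nabla f(x_t),E\rangle$.

Let $H_\ell$ be the normal part of $\nabla_\ell f(x_t)$. Write $\zeta_{t,\ell}$ in the form (2), and let $\Pi_\ell,\Pi_\ell'$ project onto the ranges of $U_\perp Z_1$ and $V_\perp Z_2$. The columns of $E_\ell$ lie in the range of $[U,U_\perp Z_1]$, and its rows lie in that of $[V,V_\perp Z_2]$. Hence
$$
\sum_\ell\langle H_\ell,E_\ell\rangle\le\frac{\eta^2\hat s_t^2}{\sigma_{\min}}\,\Omega,\qquad \Omega=\sum_\ell m_\ell n_\ell\|\Pi_\ell H_\ell\Pi'_\ell\|.
$$
The two projectors are independent and uniformly distributed in the complements of $U$ and $V$, so
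$$
\mathbb E_t\|\Pi_\ell H_\ell\Pi'_\ell\|^2=\frac{r_\ell^2\|H_\ell\|^2}{(m_\ell-r_\ell)(n_\ell-r_\ell)}\le\frac{4r^2\|H_\ell\|^2}{m_\ell n_\ell}.
$$
The Minkowski and Cauchy–Schwarz inequalities give $(\mathbb E_t\Omega^2)^{1/2}\le2r\sqrt{\bar D}\,G_\infty$.

Put $g_t=\|\operatorname{grad}f(x_t)\|_D$ and $B=\rho_3^2\epsilon^4\bar D^3$. The third-order bound in Lemma 1 uses only the query segment, and it gives $(\mathbb E\delta_t^4)^{1/2}\le CB$. Applying Cauchy–Schwarz conditionally on $\xi_t$ and then averaging over $\xi_t$, we obtain
$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\eta g_t^2+C\eta g_t\sqrt B+C\eta^2\bar D\,(g_t^2+B+\sigma_D^2)\Big(L'+\frac{\|\operatorname{grad}f(x_t)\|}{\sigma_{\min}}\Big).
$$
Where the last factor multiplies $g_t^2+B$, bound it by $L_R$ and use $\eta\le c/(L_R\bar D)$. Where it multiplies $\sigma_D^2$, bound it by $L'+g_t/\sigma_{\min}$. Young's inequality gives
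$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\eta2g_t^2+C\eta\Big(B+\eta L'\bar D\sigma_D^2+\frac{(\eta\bar D\sigma_D^2)^2}{\sigma_{\min}^2}\Big).
$$
Telescoping from $t_0$ and substituting the stepsize proves the theorem. ∎
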